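# Modes of the Filtered-Variate Dirichlet Distribution Estimate: A Linear Lower Bound, and Unimodality in the Plane at Total Mass Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution estimate of Dickey, Garthwaite, and Bian (1989) averages $n$ dilated sample points in $R^k$, using Dirichlet weights with a common parameter $\beta$. In large samples its density loses its poles when the total mass $n\beta$ passes $k$. We show that peaks remain until $k+1$. If the population has a bounded density, convex support, and finite mean, and if $n\beta\to\theta\in(k,k+1)$, then with probability one a positive fraction of the dilated points are eventually modes. The fraction tends to one as $\theta\downarrow k$. In the plane the endpoint 3 is exact. The random mean of a Dirichlet process of total mass 3 has a density with connected upper level sets, for every compactly supported parameter measure that gives points mass less than 1 and lines mass less than 2. Its maximum is attained at a centerpoint of the measure. So with $\beta=3/n$, no linear or nonlinear dilation of bivariate data satisfying these conditions can produce two modes. Unimodality for total mass above 3, and in higher dimensions, is left open.

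## 1. INTRODUCTION

The bumps in a density estimate are often read as evidence about the population (Good and Gaskins 1980, Silverman 1981). It is therefore useful to know when a method must show many bumps, and when it cannot show two.

Dickey, Garthwaite, and Bian (1989), hereafter DGB, estimate a population on $R^k$ by the distribution of
$$w_1z_1+\dots+w_nz_n,\qquad w\sim D(\beta,\dots,\beta).$$
The *filter points* $z_j$ are the data, dilated linearly about their mean. As a guide to smoothness, DGB give the threshold $\beta=k/(n-1)$ for poles at the filter points. They leave the further effects of $\beta$ for study, report $3/n$ as a useful value, and suggest trying nonlinear dilations.

We first give a limit on what the removal of poles accomplishes. Between total masses $k$ and $k+1$, the poles are replaced by cusps. For populations with bounded density, convex support, and finite mean, the number of cusps that are modes grows in proportion to $n$.

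Our main result is that in the plane this stops abruptly. Take $\beta=3/n$ and any $n\ge4$ distinct filter points, fewer than $2n/3$ of them on any line. Then every upper level set of the density is connected. Moreover, the maximum is attained at a *centerpoint*: each closed half-plane containing it holds at least a third of the filter points. One third is the largest fraction that any point can be guaranteed to achieve (Rado 1946).

Earlier results on shape need large parameters, one dimension, or symmetry. For $\beta\ge1$ the density is log-concave by Prékopa (1973); see Curry and Schoenberg (1966) and Karlin, Micchelli, and Rinott (1986) for the spline setting. This requires total mass at least $n$. On the line, the formulas of Cifarelli and Regazzini (1990) show that at total mass 2 the density rises to a median of the parameter measure and then falls. That is the closest antecedent of our theorem. For the related self-decomposable distributions, unimodality was proved on the line by Yamazato (1978), and under symmetry in several dimensions by Wolfe (1978). Transforms, convex order, and inversion formulas for vectors of Dirichlet means have been studied by Kerov and Tsilevich (2004), Letac and Piccioni (2014), and Dolera and Favaro (2026). We know of no earlier multivariate unimodality theorem for asymmetric parameter measures of fixed total mass.

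Section 2 represents the density as a Fourier integral. Section 3 finds its form near a filter point, and Section 4 gives the lower bound. The planar theorem is proved for smooth parameter measures in Section 5, and extended in Section 6 to measures that may have atoms.

## 2. THE DENSITY AS A FOURIER INTEGRAL

Let $\alpha$ be a measure on $R^k$ with total mass $\theta$ and finite first moment. Let $Y$ be the random mean of a Dirichlet process with parameter $\alpha$ (Ferguson 1973). The estimate of DGB is the case $\alpha=\beta\sum\delta_{z_j}$. A **mode** will mean a strict local maximum of the density.

We use the identity of Cifarelli and Regazzini (1990); see also Letac and Piccioni (2014, Proposition 3.1). For $\tau>0$ and $u,x\in R^k$, with principal branches,
$$E\,[\tau+iu\cdot(Y-x)]^{-\theta}=\Phi_\alpha(\tau,u,x):=\exp\Big\{-\int\log[\tau+iu\cdot(y-x)]\,\alpha(dy)\Big\}.\tag{2.1}$$
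If $G\sim\text{gamma}(\theta)$ independently of $Y$, then $\Phi_\alpha(1,u,x)=E\,e^{-iu\cdot G(Y-x)}$.

Write $\Sigma$ for the unit sphere, with surface measure (counting measure if $k=1$). If a measure $\nu$ on $\Sigma$ has mass at most $m<1$, Jensen's inequality gives
$$\int_\Sigma\exp\Big\{-\int\log|u\cdot\omega|\,\nu(d\omega)\Big\}du\le\int_\Sigma|u_1|^{-m}du<\infty.\tag{2.2}$$

For $r=0,1$, say that $\alpha$ satisfies **condition $C_r$** if the complement of every point has mass greater than $k+r$, and the complement of every hyperplane has mass greater than $k+r-1$. By $\alpha_n\to\alpha$ we mean weak convergence with bounded first moments.

**Lemma 2.1** Under $C_r$, the vector $Y$ has an $r$ times continuously differentiable density,
$$f_\alpha(x)=c_\theta\int_{R^k}\Phi_\alpha(1,u,x)\,du=c_\theta\int_\Sigma\int_0^\infty\tau^{\theta-k-1}\Phi_\alpha(\tau,u,x)\,d\tau\,du,\tag{2.3}$$
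where $c_\theta=\Gamma(\theta)/[(2\pi)^k\Gamma(\theta-k)]$. If $\alpha_n\to\alpha$ and all these measures satisfy $C_r$, then the densities and their derivatives through order $r$ converge uniformly on compact sets.

*Proof.* Fix $x$ and $u_0\in\Sigma$. For small $\delta,\eta>0$, the open sets
$$O_1=\{y:|u_0\cdot(y-x)|>\delta,\ |y-x|<1/\delta\}\ \subset\ O_2=\{y:|y-x|>\delta\}$$
have $\alpha$-masses exceeding $k+r-1+2\eta$ and $k+r+\eta$, respectively. The same holds for $\alpha_n$ when $n$ is large. So $\alpha_n\ge\alpha'+\alpha''$, where $\alpha'$ has mass $k+r-1+2\eta$ on $O_1$, and $\alpha''$ has mass $1-\eta$ on $O_2$.

Use $|1+it|\ge\max(1,|t|)$. For $x'$ near $x$ and $u\in\Sigma$ near $u_0$,
$$|\Phi_{\alpha_n}(1,\rho u,x')|\le C\rho^{-k-r-\eta}\exp\Big\{-\int\log\frac{|u\cdot(y-x')|}{|y-x'|}\,\alpha''(dy)\Big\}.$$
By (2.2) and a finite covering,
$$\int_{|u|>R}|u|^r\,|\Phi_{\alpha_n}(1,u,x')|\,du\le CR^{-\eta},$$
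uniformly for $x'$ in a compact set and $n$ large. This also holds for $\alpha$ itself.

We have $|\nabla_x\Phi_\alpha(1,u,x)|\le\theta|u|\,|\Phi_\alpha(1,u,x)|$. Also, $\Phi_{\alpha_n}$ and its gradient converge pointwise along any sequence $x_n\to x$. Hence the first integral in (2.3) has the stated smoothness and convergence.

To identify it, let $\phi_\varepsilon$ be the $N(0,\varepsilon^2I)$ density. Then
$$(2\pi)^{-k}\int\Phi_\alpha(1,u,x)e^{-\varepsilon^2|u|^2/2}du=E\,\phi_\varepsilon(G(Y-x)).$$
The right side is the convolution of the distribution of $Y$ with an approximate identity of total mass $EG^{-k}=\Gamma(\theta-k)/\Gamma(\theta)$. Let $\varepsilon\downarrow0$. The second form of (2.3) follows in polar coordinates with radius $1/\tau$. ∎

Much will depend only on the directions in which the mass lies. If $\alpha$ has no atom at $x$, let $\nu(\alpha,x)$ be its image under $y\mapsto(y-x)/|y-x|$. For a finite measure $\nu$ on $\Sigma$, define, for almost every $u$,
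$$g_\nu(u)=\exp\Big\{-\int\log(iu\cdot\omega)\,\nu(d\omega)\Big\}.$$
Suppose $\log|y-x|$ is $\alpha$-integrable. Put $\nu=\nu(\alpha,x)$ and $\kappa=\exp\{-\int\log|y-x|\,\alpha(dy)\}$. Then for almost every $u\in\Sigma$,
$$|\Phi_\alpha(\tau,u,x)|\le\kappa|g_\nu(u)|,\qquad\Phi_\alpha(0+,u,x)=\kappa\,g_\nu(u).\tag{2.4}$$
Call $\nu$ **spread** if $\nu\{\omega:u\cdot\omega=0\}<1$ for all $u\in\Sigma$.

**Lemma 2.2** If $\nu$ is spread, then for some $p>1$ the functions $g_{\nu'}$ are bounded in $L^p(\Sigma)$ for $\nu'$ in a weak neighborhood of $\nu$. Also, $g_{\nu'}\to g_\nu$ in $L^1(\Sigma)$ as $\nu'\to\nu$.

*Proof.* Given $u_0$, choose $\delta>0$ and $m<1$ so that the closed band $|u_0\cdot\omega|\le\delta$ has $\nu$-mass less than $m$. This persists for $\nu'$ near $\nu$. For $|u-u_0|<\delta/2$, the mass outside the band contributes a bounded factor to $|g_{\nu'}(u)|^p$. The mass inside is handled by (2.2) if $pm<1$. A finite covering gives the bound.

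The map taking $\omega$ to the function $\log(iu\cdot\omega)$ is continuous from $\Sigma$ into $L^1(\Sigma)$. So the exponents converge in $L^1$, and uniform integrability finishes the proof. ∎

## 3. CUSPS AT THE FILTER POINTS

For a spread measure $\nu$ of mass $k+\gamma$, $0<\gamma<1$, define the **profile**
$$K_\nu(e)=\int_\Sigma(-iu\cdot e)^\gamma g_\nu(u)\,du,\qquad e\in\Sigma.$$
It is real, by the substitution $u\to-u$. It is jointly continuous in $\nu$ and $e$, by Lemma 2.2.

**Lemma 3.1** Let $\alpha=\beta\delta_z+\alpha'$, $\beta>0$, satisfy $C_0$. Suppose $\alpha'$ is finitely supported away from $z$ and has mass $k+\gamma$, $0<\gamma<1$, and that $\nu=\nu(\alpha',z)$ is spread. Then for some $C>0$,
$$f_\alpha(z+re)-f_\alpha(z)=-Cr^\gamma\,[K_\nu(e)+o(1)]\qquad(r\downarrow0),$$
uniformly in $e\in\Sigma$. In particular, $z$ is a mode if $\min_eK_\nu(e)>0$.

*Proof.* Put $t=u\cdot e$ and $\Psi(\lambda)=(\sigma-i\lambda t)^{-\beta}\,\Phi_{\alpha'}(r\sigma,u,z+\lambda re)$. Substituting $\tau=r\sigma$ in (2.3) gives
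$$f_\alpha(z+re)-f_\alpha(z)=c_\theta r^\gamma\int_0^\infty\sigma^{\gamma+\beta-1}\int_\Sigma[\Psi(1)-\Psi(0)]\,du\,d\sigma.$$
Logarithmic differentiation shows that $|\Psi'|\le(\theta/\sigma)|\Psi|$. By (2.4) and Lemma 2.2, $\sigma^\beta\Psi(\lambda)$ is bounded in $L^p(\Sigma)$, uniformly in $\sigma$, $e$, $\lambda\in[0,1]$, and small $r$. Thus the outer integrand is dominated by $C\sigma^{\gamma-1}\min(1,1/\sigma)$.

For fixed $\sigma$, the factor $\Phi_{\alpha'}$ tends to $\kappa g_\nu$ almost everywhere, and hence in $L^1$. This is true along any sequence of pairs $(r,e)$ with $r\to0$. It remains to observe that
$$\int_0^\infty\sigma^{\gamma+\beta-1}\,[(\sigma+w)^{-\beta}-\sigma^{-\beta}]\,d\sigma=-b\,w^\gamma$$
for a constant $b>0$. This holds for $w>0$ by scaling, and for $w=-it$ by analytic continuation. ∎

We next find points where the profile is positive. Call a population $\Pi$ **regular** if it has a bounded density, convex support, and finite mean. For $k<\theta<k+1$, define the open set
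$$U_\theta=\{x:\ \min_eK_{\nu(\theta\Pi,\,x)}(e)>0\}.$$

**Lemma 3.2** If $\Pi$ is regular and $k<\theta<k+1$, then $\Pi(U_\theta)>0$.

*Proof.* Let $\alpha=\theta\Pi$, $f=f_\alpha$, and $\gamma=\theta-k$. Choose a ball $B$ with $\alpha(B)>k$. The one-dimensional projections of $\alpha|_B$ have uniformly bounded densities. So, uniformly in $x$,
$$|\Phi_\alpha(1,u,x)|\le\min(1,\,C|u|^{-\alpha(B)}).$$
If $|x|\to\infty$ and $x/|x|$ converges, the left side tends to zero for almost every $u$. Therefore $f$ vanishes at infinity and attains its maximum, at $x$ say. Since $Y$ lies in the support of $\Pi$ and $f>0$ near $x$, this point is interior to the support. It suffices to show that $x\in U_\theta$.

The vector $G(Y-x)$ has the continuous density $q(v)=E[G^{-k}f(x+v/G)]$. Hence
$$\frac{q(0)-q(re)}{r^\gamma}=\frac1{\Gamma(\theta)}\int_0^\infty[f(x)-f(x+te)]\,t^{-1-\gamma}e^{-r/t}\,dt.$$
This is positive, and it increases as $r\downarrow0$. By Fourier inversion, it also equals
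$$(2\pi)^{-k}\int_\Sigma\int_0^\infty(1-e^{i\rho u\cdot e})\,\rho^{-1-\gamma}\,\Phi_\alpha(r/\rho,u,x)\,d\rho\,du.$$
By (2.4) and dominated convergence, the limit is $(2\pi)^{-k}\kappa\,|\Gamma(-\gamma)|\,K_{\nu(\alpha,x)}(e)$. So the profile is positive for every $e$. ∎

**Lemma 3.3** If $\Pi$ is regular, then $\Pi(U_\theta)\to1$ as $\theta\downarrow k$.

*Proof.* Fix $x$ interior to the support, and put $I=\int_\Sigma g_{\nu(k\Pi,x)}\,du$. By Lemma 2.2, the profiles at $x$ tend to $I$ uniformly in $e$. By Fatou's lemma, it suffices to prove $I>0$.

Consider (2.3) for $\alpha=\theta\Pi$, with $\gamma=\theta-k\downarrow0$. The measure $\tau^{\gamma-1}d\tau/\Gamma(\gamma)$ on $[0,1]$ tends to a unit mass at zero. The range $\tau>1$ contributes $O(\gamma)$, because $|\Phi_\alpha|\le\tau^{-\theta}$. Also $|\Phi_\alpha|\le1+|\Phi_{(k+1)\Pi}(0+,u,x)|$, which is integrable in $u$. So $f_{\theta\Pi}(x)$ tends to a positive multiple of $I$.

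To bound $f_{\theta\Pi}(x)$ below, take small disjoint balls $B_0,\dots,B_k$ in the support, about the vertices of a simplex with barycenter $x$. Let $B_*$ be the rest of the space. The partition property of the Dirichlet process gives
$$Y=\sum_iD_iM_i+D_*M_*.$$
Here $D$ is a Dirichlet vector, and the $M$'s are the random means for the restricted measures, all independent.

If $D_*(1+|M_*-x|)$ is below a small constant, then the conditional density of $Y$, given $D_*$ and the $M$'s, is bounded below near $x$. That event has probability bounded below, since $D_*$ is a beta variable and $E|M_*|$ is bounded. Both bounds are uniform over $k\le\theta\le k+1$. Hence $I>0$. ∎

## 4. A LOWER BOUND ON THE NUMBER OF MODES

Let $x_1,x_2,\dots$ be independent draws from $\Pi$, and put $\alpha_n=\beta_n\sum_{j\le n}\delta_{x_j}$. The dilation of DGB is an invertible affine map, so it does not affect the count of modes, and we may work with $f_{\alpha_n}$. Let $N_n$ be the number of sample points that are modes.

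**Theorem 4.1** Let $\Pi$ be regular, and let $n\beta_n\to\theta$.

(i) If $k<\theta<k+1$, then with probability one the estimate has a bounded continuous density for all large $n$, and
$$\liminf_{n\to\infty}N_n/n\ \ge\ \Pi(U_\theta)\ >\ 0.$$
The lower bound tends to 1 as $\theta\downarrow k$.

(ii) If $k+1<\theta<\infty$, then with probability one every limit point of modes of $f_{\alpha_n}$ is a critical point of $f_{\theta\Pi}$.

*Proof.* With probability one, $\alpha_n\to\theta\Pi$ and no hyperplane holds more than $k$ sample points. So for large $n$, the measure $\alpha_n$ satisfies $C_0$ in case (i) and $C_1$ in case (ii). Lemma 2.1 gives (ii) and the continuity in (i).

For (i), let $L\subset U_\theta$ be compact. We claim that for large $n$, every $x_j\in L$ with $j\le n$ is a mode. Otherwise, along a subsequence, there are exceptions $x_{j_n}\to x\in L$. Since $\Pi$ has no atom at $x$,
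$$\nu(\alpha_n-\beta_n\delta_{x_{j_n}},\,x_{j_n})\to\nu(\theta\Pi,x).$$
These measures are eventually spread, with masses in $(k,k+1)$. By continuity, their profiles are eventually positive. This contradicts Lemma 3.1.

The strong law now gives $\liminf N_n/n\ge\Pi(L)$. Exhaust $U_\theta$ by compact sets, and apply Lemmas 3.2 and 3.3. ∎

For $k=1$ the bound is distribution-free. If $F$ is the population c.d.f., the two values of the profile are $2\sin[\pi\theta F(x)]$ and $2\sin[\pi\theta(1-F(x))]$. Thus $\Pi(U_\theta)=2/\theta-1$.

## 5. TOTAL MASS THREE IN THE PLANE

In this section $k=2$ and $\theta=3$. We assume that $\alpha$ has an infinitely differentiable density on $R^2$, positive exactly on a bounded open convex set $\Omega$. Write $f=f_\alpha$.

**Theorem 5.1** The density $f$ has exactly one critical point in $\Omega$. It is the global maximum, and the Hessian there is negative definite. Every half-plane whose boundary passes through this point has $\alpha$-mass greater than 1. All the sets $\{f>c\}$ are connected.

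The proof writes the Hessian as an integral of matrices, one for each direction. At a critical point, each matrix is shown to have the right sign by dividing $\alpha$ into three sectors of mass one.

**The first two derivatives.** The projection of $\alpha$ in direction $u$ has a compactly supported density, smooth jointly in $u$ and its argument. The exponent in (2.1) is a convolution of that density with a logarithm. So
$$h_x(u)=\Phi_\alpha(0+,u,x)$$
is smooth in $x$ and in $u\neq0$, and the limit may be taken under derivatives. The function $h_x$ is positively homogeneous of degree $-3$, and $h_x(-u)=\overline{h_x(u)}$.

At mass 3 the power of $\tau$ in (2.3) disappears. Since $\nabla_x\Phi_\alpha=-iu\,\partial_\tau\Phi_\alpha$, we can integrate out $\tau$ to obtain
$$\nabla f(x)=\frac1{2\pi^2}\int_\Sigma iu\,h_x(u)\,du.\tag{5.1}$$
In particular, $f$ is smooth. For $\omega\ne0$, define the real symmetric matrix
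$$Q(\omega)=\lim_{\tau\downarrow0}\int_\Sigma\frac{uu^Th_x(u)}{\tau+iu\cdot\omega}\,du=\int_\Sigma uu^Th_x(u)\Big[\pi\delta(u\cdot\omega)+\mathrm{p.v.}\frac1{iu\cdot\omega}\Big]du.\tag{5.2}$$
Because $h_x$ is smooth, the first integral is $O(1/|\omega|)$ uniformly in $\tau$. Differentiating (5.1) and applying dominated convergence gives
$$\nabla^2f(x)=-\frac1{2\pi^2}\int Q(y-x)\,\alpha(dy).\tag{5.3}$$
Comparing (5.1) with (5.2), we also have
$$Q(\omega)\,\omega=-2\pi^2\,\nabla f(x).\tag{5.4}$$

**Splitting along a line.** Place the origin at $x\in\Omega$, choose orthonormal axes, and write $h=h_x$. Let $\alpha_+$ and $\alpha_-$ be the images, under the slope $p=y_2/y_1$, of the parts of $\alpha$ in $y_1>0$ and $y_1<0$. Denote their masses by $m_\pm$ and their cumulative functions by $F_\pm$, so that $m_++m_-=3$. Their densities are smooth, positive on the whole line, and $O(p^{-2})$ at infinity. Define
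$$A_\pm(\zeta)=\exp\Big\{-\int\log[-i(\zeta-p)]\,\alpha_\pm(dp)\Big\},\qquad\operatorname{Im}\zeta\ge0.$$
These functions are analytic in the upper half-plane, and continuous and nonzero on its closure. They satisfy
$$\arg A_\pm(s)=\pi[F_\pm(s)-m_\pm/2]\ \ (s\text{ real}),\qquad(-i\zeta)^{m_\pm}A_\pm(\zeta)\to1\ \ (|\zeta|\to\infty).\tag{5.5}$$
For the limit, split the integral at $|p|=|\zeta|/2$. After $\log(-i\zeta)$ is subtracted from the integrand, the two parts are $O(|\zeta|^{-1}\log|\zeta|)$ and $O(|\zeta|^{-1})$.

For $u=(-s,1)$ we have $u\cdot y=y_1(p-s)$. So, with $\kappa_1=\exp\{-\int\log|y_1|\,d\alpha\}$,
$$h(-s,1)=\kappa_1A_+(s)\overline{A_-(s)},\qquad h(1,0)=\kappa_1e^{-i\psi},\qquad\psi=\tfrac\pi2(m_+-m_-).\tag{5.6}$$
If $H$ is positively homogeneous of degree $-2$ and $H(-u)=\overline{H(u)}$, then
$$\int_\Sigma H(u)\,du=2\operatorname{Re}\int_{-\infty}^{\infty}H(-s,1)\,ds.\tag{5.7}$$
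A principal value at $u_2=0$ becomes a symmetric limit in $s$.

We shall multiply $A_\pm$ by linear factors that confine their arguments to $(-\pi/2,\pi/2)$. This is suggested by the exponential representation of functions with positive imaginary part (Aronszajn and Donoghue 1956). The sign then comes from a form of the classical identity for conjugate functions.

**Lemma 5.1** Let $P_\pm$ be analytic in the upper half-plane and continuous on its closure, with $\operatorname{Re}P_\pm>0$ almost everywhere on the real line. Suppose $\zeta P_+(\zeta)P_-(\zeta)\to ib$ as $|\zeta|\to\infty$. Then the following limit exists, possibly as $+\infty$, and
$$\pi\operatorname{Re}b+\lim_{R\to\infty}\operatorname{Re}\int_{-R}^RP_+\overline{P_-}\,ds>0.$$

*Proof.* Cauchy's theorem on a half-disk gives $\int_{-R}^RP_+P_-\,ds\to\pi b$. Now integrate the identity
$$\operatorname{Re}(P_+P_-)+\operatorname{Re}(P_+\overline{P_-})=2\operatorname{Re}P_+\operatorname{Re}P_-.\qquad∎$$

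**Lemma 5.2** If $x\in\Omega$ and some half-plane with $x$ on its boundary has mass at most 1, then $\nabla f(x)\ne0$.

*Proof.* Turning the half-plane through an angle $\pi$ changes its mass continuously to a value of at least 2. So we can choose axes with $m_+=1$ and $m_-=2$. Take $c$ with $F_-(c)=1$, and set
$$P_+=A_+,\qquad P_-=-i(\zeta-c)A_-.$$
By (5.5), $\arg P_+=\pi(F_+-\frac12)$. Likewise, $\arg P_-$ is $\pi(F_--\frac12)$ for $s<c$ and $\pi(F_--\frac32)$ for $s>c$. All these values lie in $(-\pi/2,\pi/2)$, and $P_+P_-=O(|\zeta|^{-2})$.

For $v=(-1,-c)$, equations (5.1), (5.6), and (5.7) give
$$v\cdot\nabla f(x)=\frac{\kappa_1}{\pi^2}\operatorname{Re}\int P_+\overline{P_-}\,ds.$$
This is positive by Lemma 5.1 with $b=0$. ∎

**Lemma 5.3** If $x\in\Omega$ is a critical point, then every $Q(\omega)$ is positive semidefinite, with null space spanned by $\omega$.

*Proof.* By rotation and scaling, take $\omega=(0,1)$. By (5.4), every entry of $Q(\omega)$ except $Q_{11}$ is zero. By Lemma 5.2, $1<m_\pm<2$. Choose $c_\pm$ so that
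$$F_+(c_+)=1,\qquad m_--F_-(c_-)=1.$$
The rays in directions $-\omega$, $(1,c_+)$, and $-(1,c_-)$ then divide $\alpha$ into three sectors of mass one. Set
$$P_+=-i\,e^{i\pi(m_+-2)/2}(\zeta-c_+)A_+,\qquad P_-=-i\,e^{i\pi(2-m_-)/2}(\zeta-c_-)A_-.$$
By (5.5),
$$\frac{\arg P_+(s)}\pi=\begin{cases}F_+(s)-\frac12,&s<c_+,\\F_+(s)-\frac32,&s>c_+,\end{cases}\qquad\frac{\arg P_-(s)}\pi=\begin{cases}F_-(s)-m_-+\frac32,&s<c_-,\\F_-(s)-m_-+\frac12,&s>c_-.\end{cases}$$
All four expressions lie in $(-\frac12,\frac12)$, because $m_\pm<2$. Since $m_++m_-=3$, we have $\zeta P_+P_-\to ie^{i\psi}$ at infinity. On the real line,
$$P_+\overline{P_-}=-i\,(s-c_+)(s-c_-)\,A_+\overline{A_-}.$$

Evaluate (5.2) on the vectors $(1,c_+)$ and $(1,c_-)$. The delta term contributes $\pi[h(1,0)+h(-1,0)]=2\pi\kappa_1\cos\psi$. The principal value is given by (5.6) and (5.7). Thus
$$Q_{11}=(1,c_+)\,Q(\omega)\,(1,c_-)^T=2\kappa_1\Big[\pi\cos\psi+\lim_{R\to\infty}\operatorname{Re}\int_{-R}^RP_+\overline{P_-}\,ds\Big].$$
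This is positive by Lemma 5.1 with $b=e^{i\psi}$. ∎

*Proof of Theorem 5.1.* The measure $\alpha$ is not concentrated on a line. So (5.3) and Lemma 5.3 make the Hessian negative definite at every critical point in $\Omega$. It follows that $f>0$ throughout $\Omega$, since a zero would be a local minimum. Outside $\Omega$, the density vanishes.

The remaining step is standard; compare Mäkeläinen, Schmidt, and Styan (1981). The gradient ascent path from $x_0\in\Omega$ stays in the compact set $\{f\ge f(x_0)\}\subset\Omega$. The critical points are isolated, so the path converges to one of them. Their basins of attraction are disjoint open sets covering the connected set $\Omega$. Hence there is only one critical point.

For $c\ge0$, the same paths join every point of $\{f>c\}$ to the critical point within that set. The statement about half-planes is Lemma 5.2. ∎

By (2.4) and (5.1), whether $x$ is the mode depends only on $\nu(\alpha,x)$. Within this class of measures, the mode therefore behaves like a median: moving mass along rays from it leaves it in place.

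## 6. PARAMETER MEASURES WITH ATOMS

**Theorem 6.1** Let $\alpha$ be a compactly supported measure on $R^2$ of total mass 3. Suppose each point has mass less than 1 and each line has mass less than 2. Then the Dirichlet random mean has a continuous density $f$, and:

(i) every set $\{f>c\}$ is connected, so $f$ has at most one mode;

(ii) $f$ attains its maximum at a point $x^*$ such that every closed half-plane containing $x^*$ has mass at least 1.

*Proof.* The hypotheses on points and lines are condition $C_0$. Let $\Omega$ be an open disk containing the support. Mollify $\alpha$, and mix in a vanishing proportion of a smooth density that is positive exactly on $\Omega$. This gives measures $\alpha_n\to\alpha$ of the kind treated in Section 5. All the densities vanish outside $\Omega$, so $f_{\alpha_n}\to f$ uniformly by Lemma 2.1.

Take two points of $\{f>c\}$, and choose $\varepsilon>0$ so that $f>c+2\varepsilon$ at both. For large $n$ they lie in the connected set $\{f_{\alpha_n}>c+\varepsilon\}$, which is contained in $\{f>c\}$. This proves connectedness.

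If $x$ is a mode, take $c$ between $f(x)$ and the maximum of $f$ on a small circle about $x$. By connectedness, $\{f>c\}$ lies inside that circle. Hence $x$ is the unique global maximum, which completes (i).

Let $x^*$ be a limit point of the modes of the $f_{\alpha_n}$. It maximizes $f$. Let $H$ be a closed half-plane containing $x^*$, and let $H_\varepsilon$ be its closed $\varepsilon$-neighborhood. By Theorem 5.1, $\alpha_n(H_\varepsilon)>1$ along a subsequence. Weak convergence gives $\alpha(H_\varepsilon)\ge1$. Let $\varepsilon\downarrow0$. ∎

The maximum can be attained on a plateau. This happens when $\alpha$ consists of three tight clusters of mass one at the corners of a triangle. The distribution is then a mixture of uniform distributions on triangles with a common central region.

**Corollary 6.1** Let $\beta=3/n$. Let $z_1,\dots,z_n$ be any $n\ge4$ distinct points of the plane, with fewer than $2n/3$ on any line. Then the filtered-variate Dirichlet density $f$ has at most one mode and attains its maximum at a centerpoint of the $z_j$.

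Suppose further that a population density $f_0$ is at least $b$ at two points, and that every path between them meets $\{f_0\le a\}$, where $a<b$. Then
$$\sup_x|f(x)-f_0(x)|\ge(b-a)/2.$$

*Proof.* The first statement is Theorem 6.1. If the inequality failed, both points would lie in the open connected set $\{f>(a+b)/2\}$. But $f_0>a$ throughout that set. ∎

The corollary does not depend on how the filter points were obtained from the data, so it covers nonlinear dilations. By Theorem 4.1, the total mass 3 cannot be replaced by any number in $(2,3)$.

## 7. DISCUSSION

For a regular population, passing the threshold for poles does not yet make the modes of the estimate informative. Just above total mass $k$, nearly every filter point in a large sample is a mode. A positive fraction remain modes at every total mass in $(k,k+1)$. In the plane, the first mass beyond that interval already forces unimodality. So no choice of total mass in $(2,3]$ lets the estimate of DGB show just the two modes of a regular bimodal population in large samples.

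Our proof of unimodality uses total mass exactly 3 in two places: to remove the radial integral in (5.1), and to form three sectors of unit mass. We have not proved unimodality in the plane for mass above 3, where Theorem 4.1(ii) gives only asymptotic information. Nor have we proved it at mass $k+1$ for $k\ge3$. We conjecture that connected upper level sets persist in both cases, under condition $C_0$. We also conjecture that at mass $k+1$ the maximum is attained at a centerpoint in every dimension.
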